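\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\gd}{{g_0^c}^{\dagger}}
\newcommand{\eb}{\overline{e}}
\allowdisplaybreaks

\title{\LARGE\bf Finite-time Reachability for Partially Uncontrolled Systems:\\ A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Padmanabhan and Ornik on steering a constrained nonlinear system to a target in finite time when some of its inputs are uncontrolled. The setting is that of Lipschitz control-affine dynamics whose controlled input matrix has full row rank at the initial state. The theorem cannot be proved as stated: a scalar linear system meets all of its hypotheses and violates both the input constraint and the error bound. We give a short proof that both conclusions hold, with the original error bound and under weaker hypotheses, for a modified piecewise constant controller that samples more often and follows waypoints on the segment to the target. The proof consists of a one-step estimate and an induction. For the unmodified controller, the same estimate gives the exact worst-case input condition and error bound in terms of the original constants.
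\end{abstract}

\section{Introduction}
A control system that loses authority over some of its actuators must complete its task with the remaining ones, whatever the others do. This problem has been studied for linear dynamics under the name of resilience \cite{BO23}. For nonlinear dynamics with bounded inputs, Padmanabhan and Ornik \cite{PO26} proposed a very economical controller, building on their earlier work \cite{PO25}. It ignores the drift, freezes the input matrix at the initial state, and recomputes a constant input each time half of the remaining horizon has elapsed. Their main result \cite[Theorem~1]{PO26} asserts that, under conditions on the horizon, these inputs are admissible and the error at the $n$-th update is at most an explicit quantity $\eb_n$.

Our aim was a simpler proof of that theorem. No proof exists, because the theorem is false as stated. We therefore fall short of the literal statement, and prove the following three results in the setting of \cite{PO26}, which includes Lipschitz dynamics and a rank assumption.

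First, both conclusions fail for a scalar linear system that meets every hypothesis (Proposition~\ref{prop:counter}). For this system, no admissible controller that runs in open loop over the first half of the horizon can guarantee a final error of at most $1$. If the hypotheses are to be kept, the state must be sampled more often.

Second, both conclusions hold, with the same bound $\eb_n$, if the controller samples on a finer geometric partition and aims at waypoints between the initial state and the target (Theorem~\ref{thm:main}). This is our main result. It assumes only $2\gamma c<1$ and $t_f\ge 2\gamma R$, in the notation of Section~\ref{sec:form}. These inequalities follow from the hypotheses of \cite{PO26} and place no upper bound on the horizon. The proof is one induction. It needs neither of the two auxiliary lemmas of \cite{PO26}, and no separate admissibility argument for the first intervals.

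Third, if the controller of \cite{PO26} is kept, its input condition and error bound can be replaced by ones that are exact in the worst case (Theorem~\ref{thm:exact}). The exact bound exceeds $\eb_n$ for every $n\ge2$.

The driftless approximation, the constant input that it suggests, and the shrinking partition come from \cite{PO26,PO25}. Keeping a system close to an auxiliary motion by stepwise feedback is the classical idea of control with a guide, due to Krasovskii and Subbotin \cite{KS88}. Meng \emph{et al.}\ \cite{MSWO24} follow reference paths with piecewise constant inputs when the dynamics are unknown. Haimovich \emph{et al.}\ \cite{HASG22} study prescribed-time control of scalar systems under sampling, including geometric sampling. They show that sampling limits the tolerable uncertainty, and that fast enough sampling gives practical convergence when the uncertainty has known bounds. Our one-step estimate is the standard Gr\"onwall comparison of two trajectories \cite{Khalil}, and we include its proof. What we add is the counterexample and the two corrected theorems.

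Section~\ref{sec:form} states the problem and the claim of \cite{PO26}. Section~\ref{sec:method} describes the modified controller, Section~\ref{sec:proof} proves the two theorems, and Section~\ref{sec:example} gives the counterexample.

\section{Problem Formulation}\label{sec:form}
Throughout, $\|\cdot\|$ is the $\infty$-norm or the matrix norm that it induces. Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g^c(x)u^c+g^{uc}(x)u^{uc},\quad x(0)=x_0,
\end{equation}
with controlled input $u^c(t)\in\mathbb R^m$ and uncontrolled input $u^{uc}(t)\in\mathbb R^p$. The maps $f$ and $g=[g^c\ \ g^{uc}]$ are Lipschitz on a state space $\mathcal X\subseteq\mathbb R^d$, with constants $D_f$ and $D_g$. An input is \emph{admissible} if its norm never exceeds $1$ and it is piecewise continuous, with switching times allowed to accumulate at the final time. As in \cite{PO26}, the system is assumed to evolve in $\mathcal X$ over the horizon. Compactness of $\mathcal X$, assumed there, is not needed.

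\begin{problem}\label{prob}
For a target $x_{tg}$, a horizon $t_f>0$ and a tolerance $\varepsilon>0$, find a feedback rule that produces an admissible $u^c$ and ensures $\|x(t_f)-x_{tg}\|\le\varepsilon$ against every admissible $u^{uc}$.
\end{problem}

Write $g_0^c=g^c(x_0)$ and $g_0^{uc}=g^{uc}(x_0)$. The following assumption is in force throughout.

\begin{assumption}
$\operatorname{rank}g_0^c=d$, so that $g_0^c\gd=I$.
\end{assumption}

We use the constants
\begin{gather*}
\gamma=\|\gd\|,\quad b=\|g_0^{uc}\|,\quad R=\|x_{tg}-x_0\|,\\
D=D_f+D_g,\quad c=\|f(x_0)\|+b+DR.
\end{gather*}
We take $D>0$ and $c>0$, as the statement in \cite{PO26} divides by both. Let $t_n=(1-2^{-n})t_f$, $\Delta t_n=2^{-n}t_f$, $x_n=x(t_n)$, and
\[
\eb_n=\frac cD\left(e^{D\Delta t_n}-1\right)>c\,\Delta t_n .
\]
On $[t_{n-1},t_n)$, the controller of \cite{PO26} applies
\begin{equation}\label{eq:old}
u_n^c=\frac{\gd(z_n-x_{n-1})}{\Delta t_n},\quad z_n=x_{tg}-2^{-n}g_0^{uc}\mathbf 1_p,
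\end{equation}
where $\mathbf 1_p$ is the vector of ones. The result claimed for it reads as follows in our notation.

\begin{claim}[{\cite[Theorem~1]{PO26}}]
Let $c_1=4\gamma c$ and $c_2=D\gamma b$. Suppose that
\begin{subequations}\label{eq:hyp}
\begin{gather}
c_1<2,\quad c_2<c_1+2\left(\log(2/c_1)-1\right),\label{eq:hypa}\\
t_f\ge\gamma(2R+b),\label{eq:hypb}\\
t_f\ge\gamma(4\eb_1+b).\label{eq:hypc}
\end{gather}
\end{subequations}
Then the inputs \eqref{eq:old} are admissible, and $\|x_n-x_{tg}\|\le\eb_n$ for all $n\ge1$.
\end{claim}

In \cite{PO26}, the last hypothesis is written as $t_f\in[\underline t,\overline t]$, the interval on which $e^{Dt/2}-1-(Dt-c_2)/c_1\le0$. Multiplying this inequality by $c_1/D$ at $t=t_f$ gives \eqref{eq:hypc}.

The argument for the Claim breaks down after \cite[Eq.~(32)]{PO26}. That inequality contains the constant term $R+b/2$, which is missing from the estimate $\|x(t)-x_{tg}\|\le\frac cD(e^{Dt}-1)$ deduced from it. At $t=0$, this estimate would force $x_0=x_{tg}$.

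\section{Method}\label{sec:method}
We keep the form of \eqref{eq:old}, and change the sampling times and the points at which the controller aims. Suppose that
\begin{equation}\label{eq:new}
2\gamma c<1\quad\text{and}\quad t_f\ge2\gamma R .
\end{equation}
The first inequality is $c_1<2$ and the second follows from \eqref{eq:hypb}, so \eqref{eq:hyp} implies \eqref{eq:new}.

The controller can command any velocity $g_0^cu^c$ of norm up to $1/\gamma$. We reserve a part $\kappa$, slightly larger than $c$, for correcting errors, and spend the rest, $v$, on moving toward the target. Specifically, let
\begin{equation}\label{eq:delta}
\delta=\min\left\{c,\ \frac1{4\gamma}-\frac c2,\ \frac{\eb_1}{t_f}-\frac c2\right\}>0,
\end{equation}
and set $\kappa=c+\delta$ and $v=1/\gamma-\kappa>0$.

For an integer $K\ge1$, let $\theta=2^{-1/K}$ and define
\[
s_j=(1-\theta^j)t_f,\qquad h_j=s_j-s_{j-1}.
\]
Then $s_{Kn}=t_n$ and $h_{j+1}=\theta h_j=(1-\theta)(t_f-s_j)$. Choose $K$ so that
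\begin{equation}\label{eq:K}
(c+D\kappa h_1)\,e^{Dh_1}\le\theta\kappa .
\end{equation}
Every large $K$ will do, since as $K\to\infty$ the left side tends to $c$ and the right side to $\kappa>c$.

Let $y_j$ be the point of the segment from $x_0$ to $x_{tg}$ at distance $\min\{vs_j,R\}$ from $x_0$. For $j\ge1$, apply
\begin{equation}\label{eq:law}
u^c(t)=\frac{\gd\left(y_j-x(s_{j-1})\right)}{h_j},\quad t\in[s_{j-1},s_j).
\end{equation}
Beyond the data used by \eqref{eq:old}, this controller needs only the numbers $c$ and $D$.

\section{Proof of Convergence}\label{sec:proof}
Both theorems rest on the following estimate for a single interval. From here on, $u^{uc}$ is an arbitrary admissible input unless stated otherwise.

\begin{lemma}\label{lem}
Let $0\le s<s+h\le t_f$, and let $z\in\mathbb R^d$ satisfy $\gamma\|z-x(s)\|\le h$. Then the constant input $u^c=\gd(z-x(s))/h$ is admissible. If it is applied on $[s,s+h)$, then
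\begin{equation}\label{eq:step}
\|x(s+h)-z\|\le\int_0^he^{D(h-\tau)}P(\tau)\,\mathrm d\tau,
\end{equation}
where
\begin{align*}
P(\tau)&=c+D\left(\|\ell(\tau)-x_0\|-R\right),\\
\ell(\tau)&=\left(1-\tfrac\tau h\right)x(s)+\tfrac\tau h\,z .
\end{align*}
In particular, if $x(s)$ and $z$ are within distance $R+r$ of $x_0$ for some $r\ge0$, then
\begin{equation}\label{eq:crude}
\|x(s+h)-z\|\le(c+Dr)\,\frac{e^{Dh}-1}{D}.
\end{equation}
\end{lemma}

\begin{proof}
Admissibility is immediate. Let $w(\tau)=x(s+\tau)-\ell(\tau)$, so that $w(0)=0$, and let $u$ be the vector that stacks $u^c$ and $u^{uc}$. Since $\dot\ell=g_0^cu^c$,
\[
\dot w=f(x)+\left(g(x)-g(x_0)\right)u+g_0^{uc}u^{uc}.
\]
As $\|u\|\le1$, it follows that
\[
\|\dot w\|\le\|f(x_0)\|+b+D\|x-x_0\|\le P+D\|w\|.
\]
Hence $Q(\tau)=\int_0^\tau(P+D\|w\|)$ satisfies $\|w\|\le Q$ and $\frac{\mathrm d}{\mathrm d\tau}(e^{-D\tau}Q)\le e^{-D\tau}P$. Integrating over $[0,h]$ gives \eqref{eq:step}. In the particular case, convexity of the norm gives $P\le c+Dr$, and \eqref{eq:crude} follows.
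\end{proof}

We can now prove both conclusions of the Claim for the controller \eqref{eq:law}.

\begin{theorem}[Boundedness]\label{thm:main}
Assume \eqref{eq:new}, which holds in particular under \eqref{eq:hyp}, and let $K$ satisfy \eqref{eq:K}. Then, for every admissible $u^{uc}$, the input \eqref{eq:law} is admissible and
\[
\|x_n-x_{tg}\|\le\eb_n\quad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
\emph{Part 1: The state follows the waypoints.} We show by induction that the input is admissible before time $s_j$ and that
\begin{equation}\label{eq:inv}
\|x(s_j)-y_j\|\le\kappa h_{j+1}.
\end{equation}
This holds for $j=0$, since $y_0=x_0$. If it holds for $j-1$, then
\[
\|y_j-x(s_{j-1})\|\le vh_j+\kappa h_j=h_j/\gamma,
\]
so Lemma~\ref{lem} applies and the next input is admissible. All waypoints are within distance $R$ of $x_0$, so we may take $r=\kappa h_j$ in \eqref{eq:crude}. Using $e^\zeta-1\le\zeta e^\zeta$, $h_j\le h_1$ and \eqref{eq:K},
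\[
\|x(s_j)-y_j\|\le(c+D\kappa h_j)e^{Dh_j}h_j\le\theta\kappa h_j=\kappa h_{j+1}.
\]

\emph{Part 2: The waypoints approach the target.} By \eqref{eq:K} we have $c\le\theta\kappa$, that is, $(1-\theta)\kappa\le\delta$. Since $t_f-t_n=\Delta t_n$, inequality \eqref{eq:inv} at $j=Kn$ gives $\|x_n-y_{Kn}\|\le\delta\Delta t_n$.

By construction, $\|y_{Kn}-x_{tg}\|=\max\{0,R-vt_n\}$. We have $R\le t_f/(2\gamma)$ by \eqref{eq:new} and $1/(2\gamma)\ge c+2\delta$ by \eqref{eq:delta}. As $2t_n-t_f=t_n-\Delta t_n\ge0$,
\[
R-vt_n\le\kappa t_n-\frac{t_n-\Delta t_n}{2\gamma}\le(c+2\delta)\Delta t_n-\delta t_n .
\]
Adding the two distances and using $t_n=(2^n-1)\Delta t_n$,
\[
\|x_n-x_{tg}\|\le\max\left\{\delta,\ c+(4-2^n)\delta\right\}\Delta t_n .
\]
By \eqref{eq:delta}, the right side is $(c+2\delta)t_f/2\le\eb_1$ for $n=1$, and is at most $c\Delta t_n<\eb_n$ for $n\ge2$.
\end{proof}

Finitely many updates suffice to solve Problem~\ref{prob}.

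\begin{corollary}[Convergence]\label{cor:conv}
Under the hypotheses of Theorem~\ref{thm:main}, choose $n\ge1$ with $\eb_n\le\varepsilon$, which is possible since $\eb_n\to0$. Apply \eqref{eq:law} until $t_{n+1}$, and $u^c=0$ afterwards. Then $\|x(t_f)-x_{tg}\|\le\varepsilon$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:crude} on $[t_{n+1},t_f]$, with $h=\Delta t_{n+1}$, $z=x_{n+1}$ and $r=\eb_{n+1}$. Since $c+D\eb_{n+1}=ce^{Dh}$, this gives $\|x(t_f)-x_{n+1}\|\le e^{Dh}\eb_{n+1}$. Therefore
\[
\|x(t_f)-x_{tg}\|\le(1+e^{Dh})\,\eb_{n+1}=\eb_n\le\varepsilon.\qedhere
\]
\end{proof}

We next determine what the unmodified controller \eqref{eq:old} guarantees. Let $b_n=2^{-n}b$ and $E_0=-R$. For $n\ge1$, with $h=\Delta t_n$, define
\begin{equation}\label{eq:E}
\begin{aligned}
E_n&=b_n+\int_0^he^{D(h-\tau)}P_n(\tau)\,\mathrm d\tau,\\
P_n(\tau)&=c+D\left[\left(1-\tfrac\tau h\right)E_{n-1}+\tfrac\tau h\,b_n\right].
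\end{aligned}
\end{equation}
Since $c\ge DR$ and $c>0$, the function $P_1$ is positive on $(0,h]$. By induction, $E_n>b_n$ for all $n\ge1$. Evaluating the integral gives
\begin{equation}\label{eq:rec}
E_n=\eb_n+\psi_nb_n+\phi_nE_{n-1},
\end{equation}
where $\zeta_n=D\Delta t_n$, $\psi_n=(e^{\zeta_n}-1)/\zeta_n>1$ and $\phi_n=e^{\zeta_n}-\psi_n>0$. In particular,
\begin{equation}\label{eq:gap}
E_n>\eb_n\quad\text{for all }n\ge2 .
\end{equation}

\begin{theorem}[Exact bounds for the original controller]\label{thm:exact}
If
\begin{equation}\label{eq:cond}
\gamma\,|E_{n-1}-b_n|\le\Delta t_n\quad\text{for all }n\ge1,
\end{equation}
then, for every admissible $u^{uc}$, the inputs \eqref{eq:old} are admissible and $\|x_n-x_{tg}\|\le E_n$ for all $n\ge1$.

Conversely, let $\gamma,D,c,t_f>0$ and $b,R\ge0$ satisfy $c\ge b+DR$. There are a scalar system with these constants and an admissible $u^{uc}$ for which \eqref{eq:old} gives, for all $n\ge1$,
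\[
|x_n-x_{tg}|=E_n,\qquad |u_n^c|=\gamma\,|E_{n-1}-b_n|/\Delta t_n .
\]
\end{theorem}

\begin{proof}
\emph{Part 1: Sufficiency.} We show by induction on $n\ge1$ that $u_n^c$ is admissible and $\|x_n-z_n\|\le E_n-b_n$. The stated bound then follows from $\|z_n-x_{tg}\|\le b_n$.

For $n=1$, we have $\|z_1-x_0\|\le R+b_1=|E_0-b_1|$. For $n\ge2$, the induction hypothesis and $\|z_n-z_{n-1}\|\le b_n$ give
\[
\|z_n-x_{n-1}\|\le b_n+E_{n-1}-b_{n-1}=E_{n-1}-b_n .
\]
By \eqref{eq:cond}, Lemma~\ref{lem} applies in both cases, and $u_n^c$ is admissible. In both cases we also have $\|x_{n-1}-x_0\|\le R+E_{n-1}$ and $\|z_n-x_0\|\le R+b_n$. Thus $P\le P_n$ by convexity, and \eqref{eq:step} gives $\|x_n-z_n\|\le E_n-b_n$.

\emph{Part 2: Sharpness.} Take
\[
\dot x=(c-b-DR)+Dx+\gamma^{-1}u^c-b\,u^{uc},
\]
with $x_0=0$, $x_{tg}=R$ and $u^{uc}\equiv-1$. Here $z_n=R+b_n$. On the $n$-th interval, in the notation of Lemma~\ref{lem},
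\[
\dot w=c+D(\ell-R)+Dw,\qquad w(0)=0 .
\]
If $x_{n-1}-R=E_{n-1}$, as is true for $n=1$, this equation reads $\dot w=P_n+Dw$. Solving it and comparing with \eqref{eq:E} gives $x_n-R=E_n$. Finally, \eqref{eq:old} gives $u_n^c=\gamma(b_n-E_{n-1})/\Delta t_n$.
\end{proof}

By \eqref{eq:gap}, the error bound of the Claim thus fails on some scalar system for \emph{every} possible value of the constants. For short horizons, the sequence of conditions \eqref{eq:cond} follows from a single explicit one.

\begin{corollary}\label{cor:explicit}
Let $Dt_f<2$ and $M=(ct_f+b)/(1-Dt_f/2)$. If $t_f\ge\gamma\max\{2R+b,\ 2M-b\}$, then, for every admissible $u^{uc}$, the inputs \eqref{eq:old} are admissible and $\|x_n-x_{tg}\|\le2^{-n}M$ for all $n\ge1$.
\end{corollary}

\begin{proof}
Since $\zeta_1=Dt_f/2$, recursion \eqref{eq:rec} reads
\[
2^nE_n=M(1-\zeta_1)\psi_n+2^n\phi_nE_{n-1}.
\]
We show that $2^nE_n\le M$. For $n=1$, this follows from $E_0\le0$ and $\psi_1\le e^{\zeta_1}\le1/(1-\zeta_1)$. For $n\ge2$, we have $\zeta_1\ge2\zeta_n$, so by induction
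\[
2^nE_n\le M\left[(1-2\zeta_n)\psi_n+2\phi_n\right]=M(2-\psi_n)\le M .
\]
Hence $0<E_{n-1}-b_n\le2^{-n}(2M-b)$ for $n\ge2$, while $|E_0-b_1|=(2R+b)/2$. So \eqref{eq:cond} holds, and Theorem~\ref{thm:exact} applies.
\end{proof}

\section{Illustrative Example}\label{sec:example}
Consider the scalar system
\begin{equation}\label{eq:ex}
\dot x=x+u^c+\tfrac1{16}u^{uc},\quad x_0=0,\quad x_{tg}=0.01,\quad t_f=6 .
\end{equation}
Under admissible inputs, $|x(t)|\le\frac{17}{16}(e^6-1)<500$, so we may take the compact state space $\mathcal X=[-500,500]$. The following result shows that both conclusions of the Claim fail, and that the sampling times are responsible.

\begin{proposition}\label{prop:counter}
System \eqref{eq:ex} satisfies \eqref{eq:hyp}. However:
\begin{enumerate}
\item[(i)] Suppose that a rule produces admissible inputs $u^c$ whose values on $[0,t_1)$ do not depend on $u^{uc}$. Then, for one of the two inputs $u^{uc}\equiv\pm1$, we have $|x(t)-x_{tg}|>1$ for all $t\in[t_1,t_f]$.
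\item[(ii)] For one of the same two inputs, the controller \eqref{eq:old} gives $|x_2-x_{tg}|>\eb_2$ and $|u_3^c|>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $\gamma=D=1$, $b=0.0625$, $R=0.01$, $c=0.0725$ and $t_1=3$. Thus $c_1=0.29<2$, $c_2=0.0625<c_1$ and $2/c_1>e$, which gives \eqref{eq:hypa}. Condition \eqref{eq:hypb} reads $6\ge0.0825$. Since $19<e^3-1<19.1$, we have $\eb_1<1.39$ and $4\eb_1+b<5.7$, which gives \eqref{eq:hypc}.

(i) By linearity, the two uncontrolled inputs lead to values of $x(3)$ that differ by $2(e^3-1)/16>19/8$. For one of them, $|x(3)|>19/16$. Whenever $|x|>17/16$ and $|u^c|\le1$,
\[
\tfrac{\mathrm d}{\mathrm dt}|x|\ge|x|-\tfrac{17}{16}>0 .
\]
Hence $|x(t)|>19/16$, and so $|x(t)-x_{tg}|>1$, for as long as $u^c$ remains admissible.

(ii) We have $|u_1^c|=|0.01-\frac1{32}|/3<0.0071$. For either uncontrolled input, it follows that
\begin{gather*}
|x_1|<19.1\,(0.0625+0.0071)<1.33,\\
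|u_2^c|<\left(1.33+0.01+\tfrac1{64}\right)/1.5<1 .
\end{gather*}
The argument of (i) therefore applies up to $t_2$, and gives $|x_2-x_{tg}|>1$ for one of the two inputs. On the other hand, $\eb_2=0.0725\,(e^{1.5}-1)<0.26$. Finally, $\Delta t_3=3/4$, so $|u_3^c|>\frac43\left(1-\frac1{128}\right)>1$.
\end{proof}

Part (i) covers every rule that observes the state only at the instants $t_n$. For $\varepsilon\le1$, Problem~\ref{prob} for \eqref{eq:ex} therefore cannot be solved by saturating \eqref{eq:old}, by choosing other points $z_n$, or by stopping the updates early as in \cite[Corollary~1]{PO26}.

The controller \eqref{eq:law} does solve it. Here $\delta=c$ and $\kappa=2c$, so \eqref{eq:K} becomes $(1+2h_1)e^{h_1}\le2\theta$. For $K=20$ we have $\theta>0.965$ and $h_1<0.21$, so the left side is below $1.76$ and the right side is above $1.93$. Since $\eb_9<10^{-3}$, Corollary~\ref{cor:conv} gives an admissible input with $201$ constant pieces and a final error below $10^{-3}$, against every admissible $u^{uc}$.

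\section{Conclusions}
We showed that the main theorem of \cite{PO26} is false as stated, and derived two corrections from a single one-step estimate. Under \eqref{eq:new}, its input constraint and error bound both hold for a controller that samples more often and follows waypoints. For the original controller, the exact worst-case input condition and error bound are \eqref{eq:cond} and $E_n$. We have not tried to minimize the number of updates, and all of our guarantees require $g_0^c$ to have full row rank. Finding the least sampling rate that suffices, and removing the rank assumption, are natural next steps.

\end{document}
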